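# Lump-Sum Tolls and Learning in Games with Unknown Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely many players, each with at least two actions, repeat an arbitrary finite game. They learn from their own payoffs by the Logit procedure of Cominetti, Melo, and Sorin, with averaging factors of order $n^{-a}$, $0<a\le 1$. A social planner knows these factors up to a constant for each player. He knows nothing about payoffs and observes only how many players take each action. We prove that he can implement the welfare optimum with a toll that is the same for all players and all actions. Almost surely, play is exactly efficient on all but $o(n^a)$ of the first $n$ days, and each player pays $O(n^a\log n)$ in total. For $a<1$ the average toll therefore vanishes, and the order of the total is optimal when the efficient profile is unique. These tolls are rare but large. If $a<1$, the players share one action set, and their learning speeds are pairwise distinct, then action-dependent tolls of size $O(\log^2 n)$ also give efficiency at vanishing average cost.

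## 1. Introduction

A driver who enters a congested road delays everybody else, and the remedy of Pigou (1920) is to charge her for this harm. The remedy has two costs. The planner must know the harm, which depends on the preferences of the other drivers, and the toll must be collected forever. Cole, Dodis, and Roughgarden (2006) showed that the second cost can cancel the whole benefit: with linear delays, marginal cost tolls never reduce the sum of delays and payments.

Dynamic versions of Pigou's solution need less information but retain both costs. In Sandholm (2005, 2007) the planner does not know the players' private valuations, yet he knows the externality and charges for it permanently. The adaptive incentives of Maheshwari et al. (2024) are also computed from externalities. Melo (2011), which is our starting point, applies marginal cost pricing to drivers who follow the payoff-based procedure of Cominetti, Melo, and Sorin (2010). On parallel links, and for small Logit parameters, he obtains almost sure convergence. The limit is a Logit equilibrium, in which every wasteful profile keeps a positive frequency. His paper closes by pointing to private valuations and to an objective in which tolls count as a loss. Marden, Young, and Pao (2014) dispense with knowledge of the externalities, but they design the players' learning rule, which a road authority cannot do.

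A more recent literature steers given learners by personalized payments. Zhang et al. (2023) lead no-regret players to an equilibrium at vanishing average cost. Zhang et al. (2025) and Yorulmaz and Başar (2026) allow unknown utilities. Zhang et al. (2025) also note a basic obstacle. Adding to a player's payoff a function of the other players' actions changes none of her incentives, although it can change the efficient profile. So if behavior depends only on incentives, as in Nash equilibrium, Logit response or fictitious play, no uninformed planner can be efficient in every game.

In this paper we show that, for payoff-based learners, the obstacle and both costs can be removed. The game is arbitrary, apart from each player having at least two actions, and the Logit parameters are arbitrary and unknown. The averaging factors are of order $n^{-a}$ and known up to player-specific constants. The planner sees only the daily loads. Theorem 1 gives a single policy of nonnegative *flat* tolls, equal across players and routes, under which the frequency of exactly efficient days tends to one almost surely. When $a<1$, the average toll tends to zero. Thus a lump-sum tax, which has no effect on equilibrium behavior, can correct externalities that nobody in the model knows.

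Theorem 2 shows that, when the efficient profile is unique, the total payment has the best possible order for $a<1$, and that vanishing average tolls are impossible for $a=1$. Proposition 1 shows that flat tolls must occasionally be polynomially large. Theorem 3 reduces them to $O(\log^2 n)$ by letting them depend on the route, provided that $a<1$, the route set is common, and the learning speeds are distinct.

Two remarks place the method. First, a payoff-based player blames a toll on the route she happened to use, and she is slow to revisit a route she thinks is bad. This is the hot stove effect of Denrell and March (2001). Jun et al. (2018) exploit it to force a bandit algorithm onto a given arm at logarithmic cost. Arslantas, Yuceel, and Sayin (2024) and Carissimo, Korecki, and Dailisan (2025) study other ways of manipulating Q-learners. Our planner, however, does not know the target and cannot address an individual. Second, such a player compares today's payoff with her memory, so the speed at which her behavior changes reveals her payoff level. The central step of the proof turns this into a measurement of total welfare, in money, from anonymous counts.

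Section 2 presents the model. Section 3 constructs the policy, proves the lower bounds, and treats small tolls. Section 4 discusses limitations, and the Appendix states the classical results that we use.

## 2. Tolls and Payoff-Based Learning

There is a set $\mathcal R$ of $M$ routes and a set $\mathcal P$ of $N$ players. Player $i$ may use the routes in $S^i\subseteq\mathcal R$, where $m_i=|S^i|\ge2$. Her payoff $G^i$ is an arbitrary real function on $S=\prod_iS^i$, measured in money. A profile is *efficient* if it maximizes $W=\sum_iG^i$.

The traffic game of Melo (2011) has $S^i=\mathcal R$ and $G^i=\nu^{ir}-c^r_u$, where $\nu^{ir}$ is a private valuation of the chosen route $r$ and $c^r_u$ is its delay under load $u$. Overlapping routes, several origins and destinations, different values of time and positive externalities are also covered.

On day $n$, player $i$ holds perceptions $x^{ir}_n$, $r\in S^i$. Independently of the others, she draws a route $r^i_n$ with probabilities

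$$\pi^{ir}_n=\frac{\exp(\beta_ix^{ir}_n)}{\sum_{q\in S^i}\exp(\beta_ix^{iq}_n)},\qquad \beta_i>0. \tag{1}$$

We put $\pi_n^{ir}=0$ for $r\notin S^i$. Let $r_n=(r^i_n)_i$, let $X^{ir}_n$ be the indicator of $r^i_n=r$, and let $\mathcal F_n$ be generated by the choices before day $n$. The planner observes the loads $u^r_n=\sum_iX^{ir}_n$, so he knows $N$ after one day.

A *policy* sets tolls $p^r_n\ge0$ as functions of past loads. We write $p_n=\max_rp^r_n$ and $P_n=\sum_{l\le n}p_l$. The policy is *flat* if $p^r_n=p_n$ for all $r$ and $n$. Each player revises only the perception of the route she used:

$$x^{ir}_{n+1}=x^{ir}_n+\alpha_i\gamma_nX^{ir}_n\big(G^i(r_n)-p^r_n-x^{ir}_n\big). \tag{2}$$

Here $\alpha_i,\gamma_n\in(0,1]$. Throughout the paper we assume that

$$\underline\gamma\, n^{-a}\le\gamma_n\le\overline\gamma\, n^{-a}\qquad\text{for some }0<a\le1\text{ and }\underline\gamma,\overline\gamma>0. \tag{3}$$

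Melo (2011) takes $\alpha_i=1$, and his summability conditions correspond to $a>1/2$. We call $b_i=\alpha_i\beta_i$ the *learning speed* of player $i$, and put $\underline b=\min_ib_i$.

The planner knows $\mathcal R$ and $(\gamma_n)$. The remaining data $(S^i,G^i,\alpha_i,\beta_i,x^i_1)_{i\in\mathcal P}$ form the *environment* and are unknown to him. Let $B$ bound all $|G^i|$ and $|x_1^{ir}|$. The part of a perception that is due to tolls is defined by

$$D^{ir}_1=0,\qquad D^{ir}_{n+1}=D^{ir}_n+\alpha_i\gamma_nX^{ir}_n(p^r_n-D^{ir}_n). \tag{4}$$

Since $x^{ir}_n+D^{ir}_n$ is a convex combination of $x_1^{ir}$ and past values of $G^i$,

$$|x^{ir}_n+D^{ir}_n|\le B,\qquad 0\le D^{ir}_n\le\alpha_i\sum_{l<n}\gamma_lp_l,\qquad D^{ir}_{n+1}\le\max_{l\le n}p_l. \tag{5}$$

Loads determine mixed strategies up to the names of the players. For $\pi\in\Delta(\mathcal R)^N$, let $\mu_\pi$ be the law of the load vector $(U^r)_r$ under independent choices.

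**LEMMA 1:** *There is $C=C(N,M)$ such that for all $\pi,\hat\pi\in\Delta(\mathcal R)^N$ some permutation $\tau$ satisfies*
$$\max_i\|\pi^i-\hat\pi^{\tau(i)}\|\le C\|\mu_\pi-\mu_{\hat\pi}\|_1^{1/N}.$$

*Proof:* For $c=c(N,M)>0$ small enough, there is a unit vector $v$ with $|v\cdot(\pi^i-\hat\pi^j)|\ge c\|\pi^i-\hat\pi^j\|$ for all $i,j$, because each condition fails on less than a fraction $N^{-2}$ of the sphere. By independence,
$$\prod_i(z-v\cdot\pi^i)=\mathbb E_\pi\prod_r(z-v_r)^{U^r}.$$
So the coefficients of this polynomial and of its analogue for $\hat\pi$ differ by at most $2^N\|\mu_\pi-\mu_{\hat\pi}\|_1$. Match their roots by Ostrowski's theorem (see the Appendix) and use the choice of $v$. ■

## 3. Efficient Implementation by Flat Tolls

Set
$$A=10M,\qquad Q=M!,\qquad \theta=\frac a{8N},\qquad n_k=\lceil\exp(A^k)\rceil .$$
For each $k\ge2$ a *campaign* begins on day $n_k$. No toll is charged between campaigns. Campaign $k$ is built from three operations.

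- A *pulse of size $\kappa$* is one day with the flat toll $p_n=\kappa/\gamma_n$.
- A *wait* consists of $\lceil n_k^{a-\theta}\rceil$ toll-free days. We denote by $\eta$ the sum of $\gamma_n$ over these days.
- A *reading* consists of $\lceil n_k^{2a/3}\rceil$ toll-free days. The planner forms the empirical law $\hat\mu$ of their load vectors and picks $\hat\pi$ minimizing $\|\mu_{\hat\pi}-\hat\mu\|_1$. He records, in increasing order, the $N$ numbers $\Lambda(\hat\pi^i)$, where
$$\Lambda(\pi^i)=\log\frac{\max_r\pi^{ir}}{1-\max_r\pi^{ir}}.$$

Let $K_k=\sum_{l<n_k}\gamma_lp_l$ be the total size of all earlier pulses. The campaign has three steps.

**Step 1 (leveling).** Apply $\lceil3M(K_k+k^2)/\kappa\rceil$ pulses of size $\kappa=A^{-2k}$.

**Step 2 (search).** Put $h=k^2$ and run trials $j=1,\dots,k^2+2k$. A trial consists of $Q-1$ pulses of size $h$, a reading $\hat\lambda$, a wait, a reading $\hat\lambda'$, a pulse of size $1$, and a reading $\hat\lambda''$. Its score is

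$$V_j=\sum_{i=1}^N\frac{\hat\lambda'_i-\hat\lambda_i}{\eta\,(\hat\lambda'_i-\hat\lambda''_i)}. \tag{6}$$

For $j>k^2$, remove the trend by setting
$$\hat W_j=V_j-(j-k^2)\frac{V_{k^2}-V_1}{k^2-1}.$$
Trial $j$ is *accepted* if $j>k^2+k$ and
$$\hat W_j\ge\max_{k^2<j'\le k^2+k}\hat W_{j'}-k^{-1/2}.$$
Acceptance ends the search. A trial that is not accepted is closed with a pulse of size $h-1$.

**Step 3 (locking).** From the accepted trial compute
$$\hat b=\min_i(\hat\lambda'_i-\hat\lambda''_i),\qquad H_k=\frac{3A^{k+1}}{\max\{\hat b,1/k\}}.$$
Apply one pulse of size $H_k$ and then $Q-1$ pulses of size $2H_k$.

Undefined quantities are set to zero. The campaign is abandoned if no trial is accepted or if day $2n_k$ is reached.

In what follows the environment is fixed and $k$ is large. The positive constants $c,C$ and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ may depend on the environment and on $(\gamma_n)$. In estimates for a single campaign they do not depend on the history. Events indexed by $k$ hold *with high probability* (w.h.p.) if the probabilities of their complements are summable.

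With $\kappa_n=\gamma_np_n$, the update (2) becomes

$$x^{ir}_{n+1}-x^{ir}_n=-\alpha_i\kappa_nX^{ir}_n+\alpha_i\gamma_nX^{ir}_n\big(G^i(r_n)-x^{ir}_n\big). \tag{7}$$

We call the last term the *drift*.

**LEMMA 2:** *On every history, campaign $k$ lasts at most $n_k^{a-\theta+o(1)}$ days, perceptions during it are $O(kA^k)$, and the absolute values of the drift add up to at most $n_k^{-\theta+o(1)}$.*

*Proof:* Adding the pulses gives $K_{k+1}\le(3M+1)K_k+O(k^4)+2QH_k$. Hence

$$\frac{K_{k+1}}{A^{k+1}}\le\frac12\,\frac{K_k}{A^k}+O\Big(1+\frac{H_k}{A^k}\Big). \tag{8}$$

Since $H_k\le3kA^{k+1}$, we get $K_k=O(kA^k)=n_k^{o(1)}$, and (5) bounds the perceptions. There are $O(kA^{3k})$ pulses and $O(k^2)$ waits and readings, which bounds the length. Each day's drift is at most $n_k^{-a+o(1)}$. ■

In particular, the deadline $2n_k$ is not reached for large $k$, and $\eta$ is of order $n_k^{-\theta}$. We state the next lemma so that it also applies in Section 3.2.

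**LEMMA 3:** *Suppose campaign $k$ has $O(k^2)$ readings, during which tolls and perceptions are $O(kA^k)$. Then w.h.p. the following holds for every reading and every day $n$ from its first day to the day after its last. Up to relabeling, $\hat\pi$ is within $O(n_k^{-2\theta})$ of $\pi_n$. If each player's perceptions differ from one another by $O(k^2)$, the recorded list is within $\varepsilon_k=n_k^{-2\theta+o(1)}$ of the sorted list of the $\Lambda(\pi^i_n)$.*

*Proof:* During a reading, perceptions vary by at most $n_k^{-a/3+o(1)}$, and so does $\mu_{\pi_n}$. By Azuma's inequality, $\hat\mu$ is within $n_k^{-a/4}$ of the average of the $\mu_{\pi_n}$, except with probability $C\exp(-cn_k^{a/6})$. Hence $\|\mu_{\hat\pi}-\mu_{\pi_n}\|_1=O(n_k^{-a/4})$, and Lemma 1 gives the first claim.

Under the additional hypothesis, $\max_r\pi_n^{ir}$ and $1-\max_r\pi^{ir}_n$ are both at least $e^{-O(k^2)}=n_k^{-o(1)}$. The second claim follows because sorting is nonexpansive in the sup norm. ■

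**LEMMA 4:** *W.h.p., at the end of Step 1 any two perceptions of the same player differ by at most $2/k$.*

*Proof:* Fix a player and drop her index. Let $z^r_n=x^r_{n_k}-\alpha\kappa\sum_{l=n_k}^{n-1}\pi^r_l$. By (7), $x^r_n-z^r_n$ is the accumulated drift plus a martingale. The martingale has increments bounded by $\kappa$, and the sum of $\kappa^2$ over Step 1 is $O(kA^{-k})$. So w.h.p. $|x^r_n-z^r_n|\le2k^{-2}$ throughout the step.

Put $d_n=\max_rz^r_n-\min_rz^r_n$, and let $r$ and $q$ attain the maximum and minimum on day $n+1$. On day $n$ their coordinates are within $\kappa$ of the maximum and minimum. Thus $x^r_n$ is within $5k^{-2}$ of the largest perception, which gives $\pi^r_n\ge3/(4M)$. Also $x^r_n-x^q_n\ge d_n-6k^{-2}$. Whenever $d_n\ge1/k$, therefore,

$$d_{n+1}\le d_n-\alpha\kappa(\pi^r_n-\pi^q_n)\le d_n-\frac{3\alpha\kappa}{4M}\big(1-e^{-\beta d_n/2}\big). \tag{9}$$

By (5), initially $d_n\le\alpha K_k+2B$. While $d_n\ge(2\log3)/\beta$, it falls by at least $\alpha\kappa/(2M)$ a day, so this phase uses pulses of total size at most $2MK_k+O(1)$. After that it falls by at least $c\kappa/k$ a day until it is below $1/k$, which uses a further $O(k)$. Step 1 provides more than these two amounts together.

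Since always $d_{n+1}\le d_n+\kappa$, (9) keeps $d_n\le1/k+\kappa$ from then on. Finally, $1/k+\kappa+4k^{-2}\le2/k$. ■

Let $\bar x^i$ be the largest perception of player $i$ after Step 1. In the next two lemmas we let Step 2 run through all its trials as if none were accepted. The true process agrees with this one until acceptance.

**LEMMA 5:** *W.h.p., each trial $j$ has a profile $s_j\in S$ with the following properties.*

*(a) From the end of the first $Q-1$ pulses of the trial until its unit pulse,*

$$x^{is^i_j}=y^i_j+O(1/k),\qquad x^{ir}=y^i_j-\alpha_ih+O(1/k)\quad(r\ne s^i_j), \tag{10}$$

*where $y^i_j=\bar x^i+\alpha_ih-j\alpha_ihQ/m_i$.*

*(b) The profile $s_j$ is played on the day of the unit pulse.*

*(c) An efficient profile occurs among the $s_j$ with $k^2<j\le k^2+k$, and again among those with $j>k^2+k$.*

*Proof:* Assume the conclusion of Lemma 4. By Lemma 2, for the rest of the campaign $x^{ir}$ is within $3/k$ of $\bar x^i$ minus $\alpha_i$ times the total size of the pulses that $i$ has received on route $r$ since Step 1.

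Call a pulse day *regular* if each player $i$ chooses a route whose perception is within $\alpha_ih/2$ of her largest. Given the past, a day is irregular with probability at most $NMe^{-\underline bh/2}$. So w.h.p. all $O(k^2)$ pulse days after Step 1 are regular.

Suppose that a trial starts with equal totals on all routes of player $i$. On regular days she then receives the pulses of size $h$ in rounds, each route once per round. As $m_i$ divides $Q$, after $Q-1$ pulses exactly one route $s^i_j$ is one pulse short. By regularity this route receives the pulses of sizes $1$ and $h-1$, which makes the totals equal again. Induction on $j$ proves (a) and (b).

Fix an efficient profile $s^*$. Prescribe for each player $Q-1$ choices, in rounds, that leave $s^{*i}$ one pulse short. Each prescribed route is within $6/k$ of her largest perception when its turn comes, so it has probability at least $1/(2M)$. After any regular history, the trial therefore yields $s^*$ with probability at least $(2M)^{-NQ}$. The probability that all pulse days are regular and $k$ given consecutive trials miss $s^*$ is at most $(1-(2M)^{-NQ})^k$. This proves (c). ■

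We now show that the score measures welfare.

**LEMMA 6:** *W.h.p., for all trials $j$,*
$$V_j=W(s_j)-\sum_iy^i_j+O(1/k),\qquad \min_i(\hat\lambda'_i-\hat\lambda''_i)=\underline b+o(1).$$

*Proof:* Fix a trial and write $s=s_j$. Let $\lambda^i$, $\lambda'^i$ and $\lambda''^i$ be the values of $\Lambda(\pi^i)$ at the start of the wait, at its end, and just after the unit pulse. At these times Lemma 5 gives

$$\Lambda(\pi^i)=\beta_ix^{is^i}-\log\sum_{r\in S^i\setminus\{s^i\}}e^{\beta_ix^{ir}}=b_ih+O(1). \tag{11}$$

The unit pulse lowers $x^{is^i}$ by $\alpha_i$, and the drift over the second reading and the pulse day is at most $n_k^{-a/3+o(1)}$. Hence $\lambda'^i-\lambda''^i=b_i+O(\varepsilon_k)$.

If leveling has succeeded and the earlier pulse days were regular, then (10) holds throughout the wait whatever is played. So each day of the wait has $r_n\ne s$ with conditional probability at most $Ce^{-\underline bh}$. By Markov's inequality, w.h.p. in every trial the sum of $\gamma_n$ over such days is at most $\eta e^{-\underline bh/2}$. These days move the perceptions by $O(\eta kA^ke^{-\underline bh/2})=O(\eta/k)$ in total.

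On the other days only $x^{is^i}$ moves, by $\alpha_i\gamma_n(G^i(s)-y^i_j+O(1/k))$. By (11),

$$\lambda'^i-\lambda^i=b_i\eta\,\big(G^i(s)-y^i_j+O(1/k)\big). \tag{12}$$

It remains to deal with anonymity. By (11), for large $k$ the players with a given speed $b$ occupy the same set $I_b$ of positions in all three sorted lists. Sorting is nonexpansive and commutes with adding a constant. So Lemma 3 gives, for each position $i\in I_b$,
$$\hat\lambda'_i-\hat\lambda''_i=b+O(\varepsilon_k),\qquad |\hat\lambda'_i-\hat\lambda_i|=O(\eta kA^k).$$
Sorting also preserves sums, so
$$\sum_{i\in I_b}(\hat\lambda'_i-\hat\lambda_i)=\sum_{i:\,b_i=b}(\lambda'^i-\lambda^i)+O(\varepsilon_k).$$
Substitute these estimates and (12) into (6). The additional error is $O(\varepsilon_k/\eta+\varepsilon_kkA^k)$, which is $o(1/k)$. ■

The *lead* of a route, for a given player, is its perception minus the largest of her other perceptions.

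**LEMMA 7:** *Suppose that on some day each player $i$ has a lead of at least $2A^{k+1}/\beta_i$ on $s^i$, and that no further toll is charged before day $n_{k+1}$. Then $s$ is played on every remaining day before $n_{k+1}$, except with conditional probability $O(e^{-A^{k+1}})$.*

*Proof:* Until the first deviation, only $x^{is^i}$ moves. It starts at no more than $B$ and moves toward $G^i(s)\ge-B$, so it loses at most $2B$. A first deviation on a given day thus has probability $O(e^{-2A^{k+1}})$. Sum over fewer than $n_{k+1}$ days. ■

These lemmas yield our main result.

**THEOREM 1:** *Assume (3). The flat policy above depends only on $\mathcal R$, $(\gamma_n)$ and the observed loads. In every environment, almost surely as $n\to\infty$:*

*(i) the profile played is efficient on all but $o(n^a)$ of the first $n$ days;*

*(ii) a toll is charged on $O(\log^3n)$ of these days;*

*(iii) the total toll paid by each player is $P_n=O(n^a\log n)$.*

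*Proof:* Since $y^i_j$ is affine in $j$, Lemma 6 gives $V_j=W(s_j)+c_0+c_1j+O(1/k)$, where $c_0$ and $c_1$ depend on the campaign but not on $j$. As $W$ is bounded,
$$\frac{V_{k^2}-V_1}{k^2-1}=c_1+O(k^{-2}).$$
Hence, for $j>k^2$,
$$\hat W_j=W(s_j)+c_0+c_1k^2+O(1/k).$$
Inefficient profiles fall short of $\max W$ by at least a fixed positive amount. By Lemma 5(c), w.h.p. some trial is accepted and its profile $s$ is efficient. Moreover $H_k=3A^{k+1}/(\underline b+o(1))$, which is much larger than $h$.

At acceptance, $s^i$ has lead $\alpha_i(h-1)+O(1/k)$, and the other perceptions of player $i$ agree up to $O(1/k)$. W.h.p. the pulse days of Step 3 are regular. The first pulse then falls on $s^i$ and puts it $\alpha_i(H_k-h+1)+O(1/k)$ below the other routes. The next $m_i-1$ pulses fall once on each other route, after which $s^i$ leads by $\alpha_i(H_k+h-1)+O(1/k)$. Each further round of $m_i$ pulses falls first on $s^i$ and then once on each other route, and so restores this lead. After $Q$ pulses the lead is at least $\alpha_iH_k\ge2A^{k+1}/\beta_i$, and Lemma 7 applies.

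By the Borel–Cantelli lemma, almost surely all of this holds for every large $k$. With finitely many exceptions, inefficient days then lie within campaigns, and Lemma 2 gives (i). Also $H_k=O(A^k)$, so (8) gives $K_k=O(A^k)$. Let $n_k\le n<n_{k+1}$, so that $A^k\le\log n$. The number of pulses up to day $n$ is $O(A^{3k})$, which is (ii). Finally $P_n\le K_{k+1}(2n_k)^a/\underline\gamma$, which is (iii). ■

**COROLLARY 1:** *If $a<1$, then under this policy, in every environment, almost surely*
$$\frac1n\sum_{l\le n}\big(W(r_l)-Np_l\big)\longrightarrow\max_SW .$$

So the first best is attained even when every toll counts as a pure loss, as in the objective of Cole, Dodis, and Roughgarden (2006).

### 3.1. The Cost of Implementation

We first bound the total of the posted tolls from below.

**THEOREM 2:** *Suppose the efficient profile is unique, and consider any policy, flat or not. Almost surely on the event that the frequency of efficient days tends to one,*
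$$\limsup_n\frac{P_n}{n^a\log n}>0\quad\text{if }a<1,\qquad\qquad\limsup_n\frac{P_n}n>0\quad\text{if }a=1 .$$

*Proof:* Fix a player and drop her index. Let $s$ be her efficient route and $r$ another of her routes. Put $y_n=\exp(\beta D^r_n)$. By (1) and (5),
$$c\le\pi^r_ny_n\le C\exp(\beta D^s_n).$$
By (4), $y_n-\Sigma_n$ is a martingale, where
$$\Sigma_n=\sum_{l<n}\pi^r_ly_l\big(e^{b\gamma_l(p^r_l-D^r_l)}-1\big).$$
For each integer $L\ge0$, stop it at the first $n$ with $\Sigma_{n+1}>L$. The stopped martingale is bounded below, so it converges. Since $y_n>0$, the event $\Sigma_n\to-\infty$ has probability zero.

Suppose now that efficient days have frequency one and that the relevant upper limit is zero. We show that $\Sigma_n\to-\infty$, outside a null set.

By the martingale strong law, the averages of $\pi^r_l$ tend to zero. So the days with $D^r_l\ge2$ have density one. The days with $p_l\le1$ also have density one, because $P_n=o(n)$. On days with both properties the summand is at most $-c\gamma_l$. For large $j$, the negative terms in the block $2^j\le l<2^{j+1}$ therefore total at most $-c2^{j(1-a)}$.

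Let $e_j$ be the sum of $\gamma_lp_l$ over this block, and let $d_j=D^s_{2^j}$. Then $e_j=o(j)$ if $a<1$, and $e_j=o(1)$ if $a=1$. Route $s$ is eventually used on at least half of each block, so $d_{j+1}\le(1-c)d_j+e_j$. Hence $d_j$ obeys the same estimate as $e_j$.

Within the block, $D^s_l\le d_j+e_j$. Using $e^z-1\le ze^z$, the positive terms total at most $Ce_j\exp(C(d_j+e_j))$. In both cases this is $o(2^{j(1-a)})$, so $\Sigma_n\to-\infty$. ■

Flat tolls cannot all be small, even in a traffic game. Take two drivers and two routes, with delays $(c^1_1,c^1_2)=(0,2)$ and $(c^2_1,c^2_2)=(3,4)$ and no private valuations. Efficiency requires one driver on each route.

**PROPOSITION 1:** *In this game, under any flat policy with $p_n\le Cn^\rho$ and $\rho<a/3$, the upper limit of the frequency of efficient days is almost surely at most $1/2$.*

*Proof:* We may assume $\rho>0$. Fix a driver and let $d_n=x^1_n-x^2_n$. Her conditionally expected payoffs $\bar G^1,\bar G^2$ on the two routes satisfy $\bar G^1-\bar G^2\ge1$, and
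$$\mathbb E[d_{n+1}-d_n\mid\mathcal F_n]=\alpha\gamma_n\big[\pi^2_n(\bar G^1-\bar G^2-d_n)+(\pi^1_n-\pi^2_n)(\bar G^1-p_n-x^1_n)\big].$$
Perceptions are $O(n^\rho)$ by (5), and $|\pi^1_n-\pi^2_n|\le\beta|d_n|/2$. Put $\delta_n=c_0n^{-\rho}$ with $c_0$ small. For large $n$, the expected increment is then at least $\alpha\gamma_n/4$ whenever $|d_n|\le\delta_n$. The increments themselves are $O(n^{\rho-a})=o(\delta_n)$.

We claim that $d_n\ge-\delta_n/2$ infinitely often. Let $Y_n=e^{-\beta x^1_n}-e^{-\beta x^2_n}$ and $Z_n=e^{\beta x^1_n}+e^{\beta x^2_n}\le2e^{\beta B}$. If $d_n<0$ and $n$ is large, then $Y_n>0$ and
$$\mathbb E[Y_{n+1}-Y_n\mid\mathcal F_n]\le\frac{e^{b\gamma_n(2+p_n+x^1_n)}-e^{b\gamma_n(3+p_n+x^2_n)}}{Z_n}\le-c\gamma_n .$$
Start on any late day with $d_n<-\delta_n/2$, and stop when this inequality first fails. The stopped process $Y$ stays positive, because increments of $d$ are $o(\delta_n)$. As $\sum\gamma_n=\infty$, the stopping time is almost surely finite. This proves the claim.

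Suppose that also $d_n<-\delta_n$ infinitely often. Then there are arbitrarily large $l<n$ with $d_l\ge-\delta_l/2$, $d_n<-\delta_n$, and $-\delta_j\le d_j<0$ for $l\le j<n$. Let $t=\min\{n-l,l\}$. If $t=n-l$, then $d_{l+t}-d_l\le-\delta_l/4$. Otherwise $d_{l+t}-d_l\le\delta_l/2=o(1)$ and $tl^{-a}\ge1$. In either case the martingale part of $d_{l+t}-d_l$ is at most $-c(l^{-\rho}+tl^{-a})$.

By Azuma's inequality, for given $l$ and $t$ this has probability at most
$$2\exp\Big(-c\,\frac{(l^{-\rho}+tl^{-a})^2}{t\,l^{2\rho-2a}}\Big)\le2\exp(-c\,l^{a-3\rho}),$$
which is summable over $l$ and $t\le l$.

Hence almost surely $d_n\ge-\delta_n$ eventually, and $\limsup\pi^2_n\le1/2$ for both drivers. The conditional probability that they choose different routes is then at most $1/2+o(1)$. The martingale strong law completes the proof. ■

### 3.2. The Heterogeneous Case

In this section $S^i=\mathcal R$ for all $i$, and the learning speeds are pairwise distinct. We number the players so that $b_1<\dots<b_N$. Route-dependent tolls will be described by the control system

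$$\dot\xi^{ir}=-b_i\,v^r(t)\,\pi^{ir},\qquad \pi^{ir}=\frac{e^{\xi^{ir}}}{\sum_qe^{\xi^{iq}}}. \tag{13}$$

A *control of length $L$* is a piecewise constant map $v:[0,L]\to[-1,1]^{\mathcal R}$. Its *reverse* $t\mapsto-v(L-t)$ undoes its effect. Steering systems of different speeds with one signal is the idea of ensemble control (Li and Khaneja 2006). The next proof uses the orbit argument of Sussmann (1973).

**LEMMA 8:** *Every point of $\mathbb R^{NM}$ can be reached from $0$ in (13). For a fixed target this remains true, with controls of bounded length, for all speed vectors near $b$.*

*Proof:* Let $F^t_r$ be the flow of (13) for $v=-e_r$, where $e_r$ is a coordinate vector. Controls realize it for every real $t$. Fix a point $\xi$ and routes $r\ne q$. Let $Z_{rq}(t)$ be the tangent at $u=0$ to the curve $u\mapsto F_r^{-t}F_q^uF_r^t(\xi)$.

The flow $F_r^t$ fixes $\xi^{ir'}$ for $r'\ne r$. It raises
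$$J^i=\xi^{ir}-\sum_{r'\ne r}e^{\xi^{ir'}-\xi^{ir}}$$
at the constant rate $b_i$, since $\partial J^i/\partial\xi^{ir}=1/\pi^{ir}$. In these coordinates it is a translation.

Write $\pi(t)$ for the probabilities at $F^t_r(\xi)$, and note that $\partial J^i/\partial\xi^{iq}=-\pi^{iq}/\pi^{ir}$. Then $Z_{rq}(t)$ has component $b_i\pi^{iq}(t)$ along $\xi^{iq}$ and component $-b_i\pi^{iq}(t)^2/\pi^{ir}(t)$ along $J^i$. As $t\to\infty$ we have $\xi^{ir}(t)=b_it+J^i(0)+o(1)$. In the original coordinates, the block of player $i$ is therefore
$$Z^i_{rq}(t)=c_ie^{-b_it}\big(e_q+\pi^{iq}(0)\,e_r+o(1)\big),\qquad c_i>0 .$$

Suppose $\zeta\ne0$ is orthogonal to all the $Z_{rq}(t)$, and take the smallest $i$ with $\zeta^i\ne0$. Multiplying by $e^{b_it}$ and letting $t\to\infty$ gives $\zeta^{iq}=-\pi^{iq}(0)\zeta^{ir}$ for all $r\ne q$. Exchanging $r$ and $q$ gives $\zeta^{iq}=\pi^{iq}(0)\pi^{ir}(0)\zeta^{iq}$. So $\zeta^i=0$, a contradiction.

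Hence some $NM$ of these tangents form a basis. Compose the corresponding maps, with independent parameters $u_1,\dots,u_{NM}$. The endpoint has an invertible derivative at $u=0$, so a neighborhood of $\xi$ is reachable from $\xi$. Reachability is thus an equivalence relation with open classes, and there is only one class.

For the last claim, follow a control from $0$ to the target by this family at the target, and apply the implicit function theorem in $(u,b)$. ■

**THEOREM 3:** *Assume (3) with $a<1$. There is a policy, depending only on $\mathcal R$, $(\gamma_n)$ and the observed loads, whose tolls satisfy $p_n=O(\log^2n)$ and which has the following property. In every environment with a common route set and pairwise distinct learning speeds, almost surely both $P_n$ and the number of tolled or inefficient days up to day $n$ are $O(n^a\log^2n)$.*

*Proof:* Keep the calendar $n_k$, and now put $\phi=kA^{k+1}$ and $h=k^{1/4}$. Waits and readings carry the flat toll $\phi$.

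To *apply* a control $v$ of length $L$ from day $n_0$, put $t_n=\phi\sum_{l=n_0}^{n-1}\gamma_l$. While $t_n<L$, charge $p^r_n=\phi(1+v^r_n)$, where $v^r_n$ is the mean of $v^r$ over $[t_n,t_{n+1}]$ and $v=0$ after $L$. All tolls lie in $[0,2\phi]$.

Let $\psi(b_i)$ be the value of $\pi^{i1}$ after running (13) from $0$ with $v=e_1$ for length $1$. This function is smooth and $\psi'<0$. Campaign $k$ is as follows.

1. Charge the flat toll $\phi$ until the factors $\gamma_n$ have added up to $k^2$. Then apply $v=\mathbf 1$ for length $\sqrt k$.
2. Apply $v=e_1$ for length $1$, take a reading, and apply the reverse. Sort the numbers $\psi^{-1}(\hat\pi^{i1})$ to obtain $\hat b_1\le\dots\le\hat b_N$.
3. For each $s\in\mathcal R^N$, choose a control of length at most $h$ that takes $0$ to $(e_{s^i})_i$ when the speeds are $\hat b$. Append $v=-\mathbf 1$ for length $h$, and call the result $v_s$. Apply $v_s$, take a reading $\hat\lambda$, wait, take a reading $\hat\lambda'$, and apply the reverse of $v_s$. The score is $V(s)=\sum_i(\hat\lambda'_i-\hat\lambda_i)/(\eta\hat b_i)$.
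4. Apply $v_s$ for a profile of highest score, and remove all tolls.

The campaign is abandoned if a required object does not exist or day $2n_k$ is reached. It lasts $O(k^2n_k^a)$ days. Since $k=O(\log\log n_k)$, the bounds on tolls and tolled days follow. It remains to show that w.h.p. all but $O(n_k^a)$ days between this campaign and the next are efficient.

*Lowering the perceptions.* Earlier tolls were at most $\phi$, so $x^{ir}\ge-\phi-B$ during the initial flat toll. Let $\Phi=\sum_r(x^{ir}+\phi-B)^+$. The route with the largest perception is chosen with probability at least $1/M$ and accounts for at least $\Phi/M$. Hence
$$\mathbb E[\Phi_{n+1}\mid\mathcal F_n]\le(1-\alpha_i\gamma_n/M^2)\,\Phi_n .$$
At the end of this phase $\mathbb E\Phi\le M\phi e^{-\alpha_ik^2/M^2}$. So w.h.p. the variables $\xi^{ir}=\beta_i(x^{ir}+\phi)$ are then $O(1)$.

*Approximation by (13).* For the rest of the campaign, with $v_n=0$ in waits and readings,

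$$\xi^{ir}_{n+1}-\xi^{ir}_n=-b_i\phi\gamma_nv^r_nX^{ir}_n+\alpha_i\gamma_nX^{ir}_n\big(\beta_iG^i(r_n)-\xi^{ir}_n\big). \tag{14}$$

The controls have total length $O(\sqrt k)$, so $\xi=O(\sqrt k)$. The factors $\gamma_n$ add up to $O(\sqrt k/\phi)$, so the last terms in (14) total $O(k/\phi)$. Replacing $X^{ir}_n$ by $\pi^{ir}_n$ in the first term leaves a martingale whose squared increment bounds total at most $n_k^{-a+o(1)}$. W.h.p. it stays within $1/\phi$ of zero.

Thus $\xi$ satisfies the integral form of (13), for the concatenated controls, up to an error $O(k/\phi)$. The right side of (13) is globally Lipschitz. By Gronwall's inequality, $\xi$ stays within $e^{O(\sqrt k)}k/\phi\le2^{-k}$ of the exact solution.

*Measuring welfare.* Under $v=\mathbf 1$, the spread $d$ of $\xi^i$ satisfies $\dot d\le-b_i(1-e^{-d})/M$. So after the first step the exact solution is $\bar\xi^i\mathbf 1+O(e^{-c\sqrt k})$ for some numbers $\bar\xi^i$, and every reverse brings it back to this point. System (13) is invariant under adding a constant to $\xi^i$. Lemma 3 therefore gives $\hat b_i=b_i+O(e^{-c\sqrt k})$. By Lemma 8, the controls $v_s$ exist for large $k$.

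Starting from $e_{s^i}$ under $v=-\mathbf 1$, the coordinates other than $s^i$ stay equal. The lead $d$ of $s^i$, in the units of $\xi$, solves
$$\dot d=b_i\frac{e^d-1}{e^d+M-1},\qquad d(0)=1,$$
so $d(h)=b_ih+O(1)$. By symmetry, the final value of the leading coordinate does not depend on $s$. The errors in the starting point and in $\hat b$ are magnified by at most $e^{O(h)}$, so they remain $o(1)$. After $v_s$ we thus have
$$\xi^{is^i}=y^i+o(1),\qquad\Lambda(\pi^i)=b_ih+O(1),$$
with $y^i=O(\sqrt k)$ independent of $s$. In particular, position $i$ in the sorted lists belongs to player $i$.

As in Lemma 6, w.h.p. the days of each wait with $r_n\ne s$ have total weight at most $\eta e^{-\underline bh/2}$. By (14) they move $\xi$ by $o(\eta)$. So the wait raises $\Lambda(\pi^i)$ by $b_i\eta\,(G^i(s)-y^i/\beta_i+o(1))$. Lemma 3 gives
$$V(s)=W(s)-\sum_iy^i/\beta_i+o(1),$$
and the selected profile $s$ is efficient.

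*Removing the tolls.* When the campaign ends, all perceptions are $-\phi+O(\sqrt k)$, and $s^i$ has lead $\alpha_ih+O(1)$. Let $T_n$ be the sum of the $\gamma_l$ since then. Stop when $T_n\ge1/5$ or some lead falls below $\alpha_ih/2$.

Until then $T_n\le1/4$ and $|G^i-x^{ir}|\le2\phi$. So no perception has risen by more than $\phi/2$, and $G^i-x^{ir}\ge\phi/3$. Each day has $r_n\ne s$ with conditional probability $o(1)$. By Azuma's inequality, w.h.p. such days have total weight at most $o(1)T_n+1/\phi$, for all $n$ up to the stopping time.

A day with $r_n=s$ raises the lead by at least $\alpha_i\gamma_n\phi/3$, and any other day lowers it by at most $2\alpha_i\gamma_n\phi$. The lead has therefore grown by at least $\alpha_i(\phi T_n/4-3)$. So the stop occurs because $T_n\ge1/5$, after $O(n_k^a)$ days. The lead is then at least $\alpha_i\phi/20\ge2A^{k+1}/\beta_i$. Lemma 7 and the Borel–Cantelli lemma complete the proof. ■

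## 4. Comments and Final Remarks

Three features of the model are used in an essential way. Players do not act strategically against the planner. They attribute the whole day's experience, including the toll, to the route they used. And every alternative can be tolled. The first two are inherited from the learning procedure. The third excludes a free outside option, such as staying home at no charge.

The results are asymptotic. The searches range over all profiles and the calendar is extremely sparse, so the constants are very large. The theorems establish what an uninformed planner can achieve, and they are not a practical schedule. It would be valuable to obtain constants polynomial in $N$ for traffic games with convex delays.

Two further questions remain open. The largest flat toll needed up to day $n$ lies between $n^{a/3-o(1)}$ and $O(n^a\log n)$, and we do not know its true order. Also, our measurement of welfare needs many observations while perceptions hardly move, so it does not cover constant averaging factors.

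## Appendix: Classical Results

**Azuma's inequality.** Let $(Y_n)$ be a martingale with $|Y_{n+1}-Y_n|\le c_n$, where $c_n$ is $\mathcal F_n$-measurable and $\sum_nc_n^2\le v$ for a constant $v$. Then
$$\mathbb P\Big(\sup_n|Y_n-Y_1|\ge t\Big)\le2e^{-t^2/(2v)}.$$
In particular, a martingale with bounded increments satisfies $Y_n/n\to0$ almost surely. This is the strong law used above.

**Martingale convergence.** A supermartingale that is bounded below converges almost surely to a finite limit.

**Ostrowski's theorem** (Ostrowski 1940; see also Bhatia, Elsner, and Krause 1990). For each $N$ there is $C_N$ with the following property. If two monic polynomials of degree $N$ have all their roots in the closed unit disk, and their coefficients differ by at most $\epsilon$, then their roots can be paired, with multiplicity, at distances at most $C_N\epsilon^{1/N}$.
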